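\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Personalized Pricing with Exponentially Many\\ Candidate Segmentations and No Demand Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

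\begin{abstract}
A firm that personalizes prices must decide how to segment its customers, and there are usually too many candidates to test one at a time. We show that this decision costs only logarithmic factors, even without a model of demand. Given any $J$ segmentations and a horizon $T$, we construct a policy whose regret is $O(TA+\log(JT)^{14}\sqrt{mT})$ for all of them simultaneously. Here $m$ is the number of segments and $A$ is the loss per customer under the best segment prices. Each customer's revenue curve need only be smooth in the price and have a nondegenerate maximum. It may be multimodal and may depend on the covariate in an arbitrary way. The main tool is an experiment that decides whether \emph{any} candidate can raise revenue, at much less than the cost of learning its prices. We also determine when a policy can compete with decision trees, a direction proposed by \citet{chen2021}. In fixed dimension, one policy attains the rate $\sqrt{mT}$ against all dyadic trees with $m$ leaves and logarithmic depth. In high dimension this is impossible, and we find the optimal trade-off up to logarithmic factors.
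\end{abstract}

\section{Introduction}
Personalized pricing is commonly carried out through segmentation. The firm divides its customers into groups according to their covariates and learns a price for each group. Once a segmentation with $m$ groups is fixed, this is a collection of $m$ classical learning problems, and the revenue lost over $T$ customers is of order $\sqrt{mT}$. \citet{chen2021} use this principle with grids on $[0,1)^d$ and obtain the optimal regret $\tilde O(T^{(d+2)/(d+4)})$ for Lipschitz problems. They close by asking for a method that chooses the segmentation from the data, as a decision tree does, so that irrelevant covariates stop affecting the exponent.

Choosing the segmentation raises three difficulties. The first is the number of candidates. Every subset of the covariates, at every resolution, gives a grid, and every clustering method gives further candidates. A guarantee that is polynomial in their number $J$ is of little use.

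The second difficulty is that the right number of segments is unknown. Learning $m$ prices calls for spending about $\sqrt{mT}$ on experiments. If a single price happens to suit everybody, the firm should have spent only $\sqrt T$. So the firm has to find out whether a fine segmentation is worth learning before it can afford to learn it.

The third difficulty is that a good segmentation for \emph{prices} need not explain \emph{demand}. Two customers can have the same optimal price and very different purchase probabilities and price sensitivities. Evidence that demand varies across segments is therefore not evidence that prices should vary, and a goodness-of-fit test for demand answers the wrong question.

In this paper we overcome the three difficulties together. Let $A(\cP)$ be the revenue per customer that the best segment prices for a segmentation $\cP$ lose relative to fully personalized optimal prices. Our main result (Theorem~\ref{thm:main}) is a policy with regret
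\[
 O\Big(\min_{j\le J}\Big\{T A(\cP_j)+\log(JT)^{14}\sqrt{|\cP_j|\,T}\Big\}\Big)
\]
for arbitrary segmentations $\cP_1,\dots,\cP_J$ and an arbitrary unknown covariate distribution. The candidates need not be nested or geometric. Revenue need not be concave in the price or continuous in the covariate. For example, if the optimal price is a Lipschitz function of $s$ out of $d$ covariates, the regret is $T^{(s+2)/(s+4)}$ times a polynomial in $\log T$ and $\log d$. The policy does not know $s$, and demand may depend on all $d$ covariates.

Our second contribution concerns decision trees, which are too numerous to be listed as candidates (Theorems~\ref{thm:trees} and~\ref{thm:lower}). For fixed $d$, the same guarantee extends to all dyadic trees of depth at most $\log_2T$. When $d$ is polynomial in $T$, it fails: a policy with regret $\tilde O(\sqrt T)$ when covariates are irrelevant has regret $\tilde\Omega(m\sqrt T)$ on some trees with $m\le\sqrt T$ leaves. Our policy attains that rate as well.

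\subsection{Literature Review}
The rate $\sqrt T$ for pricing under a nondegenerate maximum goes back to \citet{kleinberg2003}. Nonparametric problems with covariates are studied by \citet{slivkins2014}, \citet{chen2021} and \citet{akhavan2024}, who take the geometry of the covariate space as given. \citet{krishnamurthy2020} compete with a single given class of policies over continuous actions. \citet{fan2026} learn the optimal price function directly in a semiparametric model.

The closest work on the sparsity question is \citet{li2023}. They select variables before learning, with $d$ fixed, assuming that the reward is sparse and that its partial derivatives in the relevant variables are bounded away from zero, at least locally. Other high-dimensional nonparametric results also impose a sparse model on the reward \citep{flynn2025,wang2025}. We require neither such a model nor a minimal signal strength.

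Our problem is one of model selection in contextual bandits \citep{foster2020}. General aggregation methods \citep{agarwal2017,pacchiano2020,marinov2021} pay a power of $J$. When tuned to keep the rate $\sqrt T$ on the simplest model, they also turn $\sqrt{mT}$ into $m\sqrt T$. \citet{marinov2021} show that the second loss is unavoidable for general policy classes. For i.i.d.\ contexts their full trade-off applies to algorithms that pick a policy before seeing the context, and they give a weaker impossibility result for the others. Our lower bound builds on their use of hidden coordinates and covers all policies. Our upper bound shows that unions of segmentations escape this barrier.

Several ingredients have precedents. \citet{foster2019} select among linear reward models by estimating a quadratic functional faster than the model can be learned; see also \citet{kong2018}. Random spot checks are used in nonstationary bandits \citep{auer2019} and in active testing over a known partition \citep{balcan2012}. Our measure of similarity between customers is the random forest proximity of \citet{breiman2001}, and our outer loop resembles the audit-and-correct loop of \citet{hebert2018}. Oracle inequalities for dyadic trees in regression go back to \citet{donoho1997}. What we need, however, is a test of the \emph{sign} of a function. With passively collected data, such tests are essentially as hard as estimation \citep{juditsky2002}. The new ingredient is an adaptive design that avoids this obstacle for exponentially many partitions at once (Proposition~\ref{prop:audit}).

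\section{Problem Formulation}
In period $t=1,\dots,T$, where $T\ge2$, the firm sees a covariate $X_t$ in a measurable space $\mathcal X$, posts a price $p_t\in[0,1]$, and receives a revenue $Z_t\in[0,1]$ with mean $f(X_t,p_t)$. The price may depend on the past, on $X_t$ and on randomization. The function $f$ is unknown. Let $p^*(x)$ maximize $f(x,\cdot)$ and let $f^*(x)$ be the maximum. All sets and functions are measurable.

\subsection{Regret}
The regret of a policy is $R(T)=\sum_{t=1}^T\E[f^*(X_t)-f(X_t,p_t)]$. A \emph{price rule} is a function $b:\mathcal X\to[0,1]$, and its loss is
\[
 L(b)=\E[f^*(X)-f(X,b(X))].
\]
A \emph{segmentation} $\cP$ is a partition of $\mathcal X$ into $|\cP|<\infty$ segments. We write $A(\cP)$ for the infimum of $L(\pi)$ over the rules $\pi$ that are constant on each segment.

The firm is given a \emph{catalog} $\cP_1,\dots,\cP_J$ of segmentations, each with at most $T$ segments. A segmentation is \emph{composite} if each of its segments is a segment of some member of the catalog.

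Our running example is the \emph{dyadic catalog} on $[0,1)^d$. It consists of the grids that cut coordinate $i$ into $2^{l_i}$ equal intervals, where $\sum_i l_i\le\log_2T$. Its size satisfies
\begin{equation}\label{eq:catalog}
 J\le\min\{(d+1)^{\log_2T},\,(1+\log_2T)^d\}.
\end{equation}
A dyadic tree is a decision tree whose nodes bisect the current box in one coordinate. The leaves of such a tree of depth at most $\log_2T$ form a composite segmentation.

\subsection{Assumptions}
\begin{assumption}\label{asp:iid}
The $X_t$ are i.i.d.\ with an unknown distribution $\mu$. The conditional law of $Z_t$, given the past and $(X_t,p_t)$, depends only on $(X_t,p_t)$.
\end{assumption}

\begin{assumption}\label{asp:growth}
There are known constants $0<M_-\le M_+$ such that, for all $x$ and $p$,
\[
 M_-(p-p^*(x))^2\le f^*(x)-f(x,p)\le M_+(p-p^*(x))^2 .
\]
\end{assumption}
This is part one of Assumption~3 of \citet{chen2021}, for single customers only. We do not use their conditions on aggregated demand or on continuity in $x$.

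\begin{assumption}\label{asp:smooth}
For all $x$, $p$ and $p'$,
\[
 |f(x,p)-f(x,p')|\le M_+|p-p'|\,\big(|p-p^*(x)|+|p'-p^*(x)|\big).
\]
\end{assumption}
Given Assumption~\ref{asp:growth}, this holds whenever $|\partial_p^2f|\le M_+$. It is not implied by the assumptions of \citet{chen2021}, and Theorem~\ref{thm:trees}(b) does without it. The three assumptions allow secondary local maxima arbitrarily close to $p^*(x)$, so the slope of revenue need not point toward the optimal price.

\section{The Audit-and-Shift Algorithm}
The Audit-and-Shift (AS) algorithm maintains a price rule. It repeatedly tests whether the rule can be improved, and spends on improving it only as much as the tests justify.

\subsection{Preliminary Concepts}
Let $\Lambda=\lceil C_0\log(JT)\rceil$, where $C_0$ is a sufficiently large constant that depends only on $M_\pm$. Let $\eta=\frac18\sqrt{M_-/M_+}$. The set of \emph{shifts} is
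\[
 \cU=\{\pm(1+\eta)^{-l}:\ l=0,1,\dots,\ (1+\eta)^{-l}\ge1/T\}.
\]
For a rule $b$ and a shift $u$, let $b_u(x)$ be the point of $[0,1]$ nearest to $b(x)+u$, and put
\[
 g(x)=f(x,b_u(x))-f(x,b(x)),\qquad \gamma=\gamma_u=M_-u^2/8 .
\]
Since $f$ takes values in $[0,1]$, we have $|g|\le1$, $M_-\le4$ and $\gamma\le1/2$.

\begin{definition}
Given $b$ and $u$, the \emph{bins} of a segmentation are the sets
\[
 B=\{x\in S:\ l\eta|u|\le b(x)<(l+1)\eta|u|\},
\]
where $S$ is a segment and $l$ is an integer. A bin is \emph{profitable} if $\E[(\gamma-g(X))^+;X\in B]\le\gamma\mu(B)/32$.
\end{definition}

Customers are served in \emph{batches} of size $n$, numbered $1,\dots,n$ within a batch. Customer $t$ is \emph{probed}, that is, charged $b_u(X_t)$, with a probability $q_t\le1/2$, and is otherwise charged $b(X_t)$. We record $\hat g_t=Z_t/q_t$ in the first case and $\hat g_t=-Z_t/(1-q_t)$ in the second. Within a batch, the $q_t$ depend only on covariates and on auxiliary coins. Given these, the $\hat g_t$ are independent and
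\begin{equation}\label{eq:ghat}
 \E\hat g_t=g_t:=g(X_t),\qquad |\hat g_t|\le1/q_t,\qquad \E\hat g_t^2\le2/q_t .
\end{equation}
We write $\mathbf g$ and $\hat{\mathbf g}$ for the corresponding vectors in $\mathbb R^n$.

\subsection{Intuition}
Ignore logarithmic factors. Suppose a segmentation has $m$ bins of equal size, of which a fraction $\phi$ are profitable. The gain available in a batch is $\Gamma=\phi\gamma n$, and we must act when $\Gamma$ exceeds $\sqrt{mn}$. A probe costs about $\gamma$, and deciding one bin takes $\gamma^{-2}$ probes. So finding the profitable bins costs $m/\gamma$. This is affordable if the gain exists, but we may spend only $\sqrt n$ to learn whether it does.

One option is a \emph{spot check}: examine $1/\phi$ random bins thoroughly. This costs $n/\Gamma\le\sqrt{n/m}$ per segmentation, so it can cover about $\sqrt m$ segmentations but not the whole catalog. Another option is to probe uniformly and estimate the sum of the squared bin gains. One sample of cost $\sqrt n$ then serves the whole catalog, but the statistic is blind to sign. Even when $b$ is optimal, a shift loses more in some bins than in others, and this can happen for all segmentations at once.

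The two methods fail in complementary situations. If the members of a bin are also grouped together by many other segmentations, one spot check serves all of them. For the remaining bins, variation in $g$ can be visible to most segmentations only through a subspace of small dimension. That subspace is computable from the covariates. We estimate the component of $g$ inside it and apply the quadratic statistic to the rest. If $b$ is good, this clears most bins of most segmentations. We then repeat the design on the survivors.

\subsection{Description of the Algorithm}
A triple $(u,N,k)$ stands for the hypothesis that some segmentation has $k$ profitable bins, each receiving at least $N$ customers per batch. Its gain is $\Gamma=kN\gamma_u$. The triple is \emph{admissible} if $u\in\cU$, $N$ and $k$ are powers of two, $kN\le n$, and $\Gamma^2\ge\Lambda^{13}nk$. Algorithm~\ref{alg:as} is the outer loop and Algorithm~\ref{alg:audit} tests one triple. The exploration floor $\kappa\ge1$ equals $1$ unless stated otherwise. The other parameters are listed in Section~\ref{sec:param}.

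\begin{algorithm}[ht]
\caption{Audit and Shift (stopped after $T$ customers)}\label{alg:as}
\begin{algorithmic}[1]
\State $b\gets$ the constant rule $1/2$
\For{$n=1,2,4,\dots$} \Comment{an epoch}
 \For{$\Lambda^3$ repetitions} \Comment{a cycle}
  \State Run Algorithm~\ref{alg:audit} for every admissible triple
  \State $V\gets$ the largest of $\kappa\sqrt n$ and the values $\Gamma/\Lambda^5$ of the triples that raised an alarm
  \State For each $u\in\cU$, run a batch with $q_t\equiv q^{(u)}:=\min\{1/2,\,V/(n\gamma_u)\}$
  \State Charge $b$ until the cycle has used exactly $\Lambda^5$ batches
  \State Choose $u$ and a disjoint collection of its bins that maximize the total score \eqref{eq:score}
  \State Replace $b$ by $b_u$ on the union of these bins
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The collection in Step~8 may be empty and may draw on several members of the catalog. The score of a bin is computed from the batch for $u$ in Step~6:
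\begin{equation}\label{eq:score}
 \score(B)=\sum_{t:X_t\in B}\Big(\hat g_t-\frac\gamma2\Big)-\frac{\Lambda}{q^{(u)}\gamma}.
\end{equation}

\begin{algorithm}[ht]
\caption{Audit of $(u,N,k)$}\label{alg:audit}
\begin{algorithmic}[1]
\State Charge $b$ for one batch \Comment{the census}
\State For each $j$, let $\cA_j$ be the set of bins of $\cP_j$ that received at least $N$ customers
\State Empty every $\cA_j$ that has more than $\bar m$ elements
\For{$r=2^{\lceil\log_2\bar m\rceil},\dots,4k,2k,k$} \Comment{a stage}
 \For{$\Lambda$ repetitions}
  \State If $\cJ:=\{j:|\cA_j|>r/2\}$ is nonempty, run a screening batch
 \EndFor
 \State If some $|\cA_j|$ still exceeds $r/2$, raise an alarm and stop
\EndFor
\end{algorithmic}
\end{algorithm}

A screening batch deletes bins from the sets $\cA_j$, $j\in\cJ$. It has three steps.

\emph{Sampling.} For $j\in\cJ$ and $B\in\cA_j$, the \emph{block} of $(j,B)$ is the set of the first $N$ customers of the batch who fall in $B$, or all of them if there are fewer. For customers $i\ne t$, let $P_{it}$ be the fraction of $j\in\cJ$ for which $i$ and $t$ share a block, and let $K_{it}=\min\{1,\omega P_{it}\}$. This number is known once both customers have arrived. Each customer independently becomes an \emph{anchor} with probability $\rho$. Customer $t$ is probed with probability
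\[
 q_t=q+\iota\max\{K_{it}:\ i<t\text{ is an anchor}\},\qquad \max\emptyset=0 .
\]

\emph{Classification.} After the batch, for each block $I$ choose symmetric weights $w_{it}$ on its pairs of distinct customers. They maximize $\sum w_{it}$ subject to
\[
 0\le w_{it}\le K_{it}/a,\qquad \sum_{t\in I\setminus\{i\}}w_{it}\le1\quad(i\in I),
\]
with ties broken by a fixed rule. Let $U_I$ be the set of $i\in I$ whose sum constraint is slack. By maximality, $w_{it}=K_{it}/a$ for all pairs in $U_I$. Hence
\begin{equation}\label{eq:light}
 \sum_{t\in U_I\setminus\{i\}}K_{it}<a\qquad(i\in U_I).
\end{equation}
The block and its bin are \emph{light} if $|U_I|\ge N/2$ and \emph{heavy} otherwise. Let $\ell_I\in\{0,1\}^n$ be the indicator of $U_I$, and set
\[
 \Sigma_j=\sum_{I\text{ a light block of }j}\ell_I\ell_I^\top,\qquad \Sigma=\frac1{|\cJ|}\sum_{j\in\cJ}\Sigma_j .
\]
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalue above $4a$. Let $\Pi^\perp$ be the complementary projection and $H_j=\Pi^\perp\Sigma_j\Pi^\perp$. None of these objects depends on the anchors or the revenues of the batch.

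\emph{Deletion.} For $i$ in a block $I$ of $j$, put $\hat h_{ji}=\sum_{t\in I,\,t>i}w_{it}\hat g_t$. Put $\hat Q_j=\sum_{i\ne t}(H_j)_{it}\hat g_i\hat g_t$. We say that $j$ \emph{passes} if $\hat Q_j\le\Theta$ and $\hat h_{ji}\le\gamma/16$ for every anchor $i$ in its blocks. If $j$ passes, we delete from $\cA_j$ every heavy bin, and every light bin whose block satisfies both
\begin{equation}\label{eq:delete}
 \|\Pi\ell_I\|^2\le\delta q\tau^2\qquad\text{and}\qquad\langle\Pi\ell_I,\hat{\mathbf g}\rangle\le\tau/4 .
\end{equation}

\subsection{Choice of Parameters}\label{sec:param}
For an admissible triple we set $\tau=N\gamma$, $\delta=\Lambda^{-3}$, $\Theta=\delta k\tau^2$, and
\[
 \bar m=\frac{\Gamma^2}{\Lambda^{13}n},\quad q=\frac1{\gamma\sqrt n},\quad a=\frac{kN^2}{\Lambda^4n},\quad \omega=\frac{\Lambda^4}{qN\gamma^2},\quad \rho=\frac{\Lambda^4}{kN},\quad \iota=\frac{\Lambda}{a\gamma^2}.
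\]
Admissibility gives
\begin{equation}\label{eq:adm}
 \Gamma\le n\gamma,\qquad k\le\bar m\le n,\qquad N\gamma^2\ge\Gamma^2/(kn)\ge\Lambda^{13},\qquad a\gamma^2\ge\Lambda^9 .
\end{equation}
Thus $a\ge1$ and $q,\iota,\rho\le1/4$. An audit uses at most $\Lambda^2$ batches and a cycle has at most $\Lambda^3/2$ audits, so Step~7 of Algorithm~\ref{alg:as} is well defined.

For small catalogs we also use an \emph{exhaustive variant}. It keeps the same admissible triples but takes $\bar m=n$, $\omega=J$ and $a=N/4$, again with $\iota=\Lambda/(a\gamma^2)\le1/4$. Then $K_{it}=1$ inside every block, so by \eqref{eq:light} all blocks are heavy and $H_j=0$. This variant consists of spot checks alone.

\section{Regret Analysis: Upper Bound}\label{sec:upper}
In this section $C$ denotes a constant that depends only on $M_\pm$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:iid}--\ref{asp:smooth}, for every catalog the AS algorithm satisfies
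\[
 R(T)\le C\min_{1\le j\le J}\Big\{TA(\cP_j)+\Lambda^{14}\sqrt{|\cP_j|\,T}\Big\}.
\]
\end{theorem}

For the dyadic catalog, \eqref{eq:catalog} gives $\Lambda=O(\log T\log(2d))$. We obtain the rate that \citet{chen2021} hoped for.

\begin{corollary}\label{cor:sparse}
Suppose in addition that $|p^*(x)-p^*(x')|\le M\max_{i\in S}|x_i-x_i'|^\beta$ on $[0,1)^d$, for a set $S$ of $s\ge0$ coordinates and some $\beta\in(0,1]$. With the dyadic catalog, and with no knowledge of $S$, $s$, $\beta$ or $M$, the AS algorithm satisfies
\[
 R(T)\le C(M^2+\Lambda^{14})\,T^{\frac{s+2\beta}{s+4\beta}} .
\]
\end{corollary}
For $\beta=1$ the exponent cannot be improved even when $S$ is known, by Theorem~2 of \citet{chen2021}. The next result covers segmentations that mix members of the catalog, and in particular decision trees.

\begin{theorem}\label{thm:trees}
Let $\cP$ be any composite segmentation and let $m=|\cP|$.
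\begin{enumerate}
\item[(a)] Under Assumptions~\ref{asp:iid}--\ref{asp:smooth}, the AS algorithm with floor $\kappa\ge1$ satisfies
\[
R(T)\le C\big\{TA(\cP)+\Lambda^8(\kappa+m/\kappa)\sqrt T\big\}.
\]
\item[(b)] Under Assumptions~\ref{asp:iid} and~\ref{asp:growth}, the exhaustive variant satisfies
\[
R(T)\le C\big\{TA(\cP)+\Lambda^{14}J\sqrt{mT}\big\}.
\]
\end{enumerate}
\end{theorem}
For fixed $d$, the dyadic catalog has polylogarithmic size. Part (b) is then an oracle inequality over all dyadic trees of depth at most $\log_2T$, under a subset of the assumptions of \citet{chen2021}.

Both theorems rest on the following properties of the audit.

\begin{proposition}\label{prop:audit}
Fix a rule $b$, a batch size $n\le T$ and an admissible triple. Under Assumptions~\ref{asp:iid}--\ref{asp:smooth}:
\begin{enumerate}
\item[(i)] Every screening batch satisfies $\gamma\,\E\sum_tq_t\le2\sqrt n$.
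\item[(ii)] If $nL(b)\le\Gamma/\Lambda^5$, an alarm has probability at most $T^{-10}$.
\item[(iii)] If, after Step~3 of Algorithm~\ref{alg:audit}, some $\cA_j$ contains $k$ profitable bins with $n\mu(B)\ge2N$, an alarm has conditional probability at least $3/4$.
\end{enumerate}
For the exhaustive variant the same holds without Assumption~\ref{asp:smooth}, with $2J\sqrt n$ in (i).
\end{proposition}

Here is how the proposition is used; complete proofs are in the appendix. By (i) and (ii), a batch costs $O(nL(b)+\sqrt n)$, so experiments never cost much more than the current rule already loses. Suppose that $L(b)$ is well above $A(\cP_j)+\sqrt{|\cP_j|/n}$ for some $j$. Then, for some shift, the profitable bins of $\cP_j$ account for a fraction $\Lambda^{-2}$ of the loss. By (iii) the audit notices them, and the resulting budget $V$ suffices to find them. The loss therefore falls geometrically until it reaches the level of the best candidate.

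\begin{remark}
The proof of Theorem~\ref{thm:main} only uses collections in Step~8 that come from a single member of the catalog. With this restriction, the algorithm requires a number of segment look-ups, linear programs and eigendecompositions that is polynomial in $J$ and $T$.
\end{remark}

\section{Regret Analysis: Lower Bound}\label{sec:lower}
One might hope to combine the logarithmic dependence on $J$ in Theorem~\ref{thm:main} with the guarantee for trees in Theorem~\ref{thm:trees}(b). We show that this cannot be done. Adding one freely chosen split to each cell of a grid already changes the rate.

Let $X$ be uniform on $[0,1)^d$, let $d\ge T^6$, and let $m\le T/2$ be a power of two. We use the linear demand curves of \citet{chen2021}: a customer of type $\theta\in[-1/2,1/2]$ buys with probability
\[
 D_\theta(p)=\frac13+\frac{1+\theta}2\Big(\frac23-p\Big).
\]
The optimal price is $p_\theta=(2+\theta)/(3+3\theta)$, and charging $p$ loses $\frac{1+\theta}2(p-p_\theta)^2$. Any assignment of types to covariates therefore satisfies our assumptions with $M_-=1/4$ and $M_+=3/4$. In the \emph{null instance} all customers have type $0$.

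Fix $T^2$ groups of $\log_2m$ coordinates and $m$ further groups $\mathcal V_1,\dots,\mathcal V_m$ of $T^5$ coordinates, all disjoint. Let $\chi_i(x)=1$ if $x_i\ge1/2$ and $\chi_i(x)=-1$ otherwise. For a group $S$ of the first kind, the signs $(\chi_i(x))_{i\in S}$ define an \emph{address} $\alpha_S(x)\in\{1,\dots,m\}$. A \emph{tree instance} is given by such a group $S$, coordinates $i_\alpha\in\mathcal V_\alpha$ for each address $\alpha$, and a number $\varepsilon\in(0,1/2]$. A customer with address $\alpha$ has type $\varepsilon\chi_{i_\alpha}(x)$. Demand is then constant on the leaves of a dyadic tree with $2m$ leaves and depth $\log_2(2m)$.

\begin{theorem}\label{thm:lower}
Suppose a policy has regret at most $R_0$ on the null instance, where $m\le R_0\le\sqrt{mT}/500$. Then on some tree instance
\[
 R(T)\ge10^{-6}\,\frac{mT}{R_0}.
\]
\end{theorem}

For $R_0\ge\sqrt T$, Theorem~\ref{thm:trees}(a) with $\kappa=R_0/\sqrt T$ gives regret $\tilde O(R_0)$ on the null instance and $\tilde O(mT/R_0)$ on the tree instances. So the trade-off is tight up to logarithmic factors. For example, take $m$ of order $\sqrt T$. A policy that is nearly optimal on the null instance can have regret $\tilde O(T^{3/4})$ whenever the optimal price is constant on a grid with $m$ cells. Yet it must have regret $\tilde\Omega(T)$ on some tree with $2m$ leaves.

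\section{Future Research}
Our results identify the attainable rates but do not yet give a practical method. The power $14$ of the logarithm is crude, and enumerating the dyadic catalog takes time that is quasi-polynomial in $d$ and $T$. It would be useful to know when a greedy search of the catalog suffices.

Assumption~\ref{asp:smooth} enters only through the second-moment bound \eqref{eq:energy}. We do not know whether Theorem~\ref{thm:main} holds without it. Nor do we know whether it extends to contextual bandits with arbitrary rewards, where the cost of a probe is not known in advance.

\newpage
\appendix
\begin{center}{\large\textbf{Appendix}}\end{center}

\section{Table of Notations}
\begin{center}
\begin{tabular}{cl}
\toprule
$L(b)$, $A(\cP)$ & Loss of a price rule; smallest loss of segment prices\\
$u$, $g$, $\gamma$ & A shift, its gain function, and the target gain per customer\\
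$n$, $N$, $k$ & Batch size, block size, and number of profitable bins sought\\
$\tau$, $\Gamma$ & Target gain of one block, $N\gamma$, and of $k$ blocks, $k\tau$\\
$\cA_j$, $r$ & Surviving bins of $\cP_j$; in stage $r$ every $|\cA_j|$ is at most $r$\\
$h_{ji}$ & $\sum_{t\in I,\,t>i}w_{it}g_t$, for $i$ in a block $I$ of $j$\\
$Q_j$ & $\mathbf g^\top H_j\mathbf g=\sum_{I}\langle\Pi^\perp\ell_I,\mathbf g\rangle^2$, summed over the light blocks of $j$\\
$\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_\mu$ & Euclidean or operator norm, Frobenius norm, $L^2(\mu)$ norm\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\subsection{Upper Bound in Section~\ref{sec:upper}}
The letters $c$ and $C$ denote positive constants that depend only on $M_\pm$ and may change from line to line. They do not depend on $C_0$, which is chosen last. An event is \emph{negligible} if its probability is at most $e^{-c\Lambda}$. For large $C_0$, a union of $C(JT)^C$ negligible events is negligible, and each negligible probability below is at most $\min\{T^{-10},\delta\}$. Statements about a batch are conditional on everything before it.

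We first show that a rule which is much worse than some segment prices has many profitable bins.

\begin{lemma}\label{lem:exist}
There is a constant $C_1\ge1$ with the following property. Let $\pi$ be constant on the segments of a segmentation $\cP$ with $m$ segments, let $n\le T$, and suppose that $L:=L(b)\ge C_1L(\pi)+\Lambda\sqrt{m/n}$. Then there are a shift $u$ and powers of two $N$ and $k\le3m$ such that $\cP$ has $k$ profitable bins with $n\mu(B)\ge2N$, and $kN\gamma_u\ge nL/\Lambda^2$.
\end{lemma}
\begin{proof}
Put $e=\pi-p^*$, so that $\|e\|_\mu^2\le L/(C_1M_-)$. Call a bin of $\cP$ for the shift $u$ \emph{matched} if $|b+u-\pi|\le\eta|u|$ at one of its points. Then $|b+u-\pi|\le2\eta|u|$ at all of its points. For each $u$, a segment contains at most three matched bins. Each $x$ lies in a matched bin for at most $C$ shifts. If $|\pi(x)-b(x)|\ge1/T$, then rounding $\pi(x)-b(x)$ away from zero to an element $u$ of $\cU$ gives such a shift, with $|u|\ge|\pi(x)-b(x)|$.

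Give a bin $B$ for the shift $u$ the weight $\gamma_u\mu(B)$. The total weight of the matched bins, over all shifts, is at least
\[
 \frac{M_-}8\big(\|\pi-b\|_\mu^2-T^{-2}\big)\ge\frac{M_-}8\Big(\frac L{2M_+}-\|e\|_\mu^2-T^{-2}\Big).
\]
On a matched bin we have $|\pi-b|\ge3|u|/4$. Hence $(b-p^*)^2\ge u^2/4-e^2$, while $(b_u-p^*)^2\le8\eta^2u^2+2e^2$. Assumption~\ref{asp:growth} and the choice of $\eta$ give
\[
 g\ge M_-(b-p^*)^2-M_+(b_u-p^*)^2\ge\gamma_u-3M_+e^2 .
\]
So a matched bin that is not profitable has weight at most $96M_+\E[e^2;X\in B]$, and all such bins together have weight at most $C\|e\|_\mu^2$. The matched bins with $n\mu(B)<2$ have total weight at most $\sum_u6m\gamma_u/n\le Cm/n$. Moreover, $T^{-2}\le m/n\le L/\Lambda^2$, because $L\le1$. For large $C_1$ and $C_0$, the profitable matched bins with $n\mu(B)\ge2$ therefore have total weight at least $cL$.

Sort these bins by $u$ and by the power of two $N$ with $2N\le n\mu(B)<4N$. There are at most $C\log^2T$ classes. Take the class of largest weight, and let $k$ be the largest power of two not exceeding its size. Then $k\le3m$ and $8kN\gamma_u/n\ge cL/\log^2T$, which proves the claim for large $C_0$.
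\end{proof}

The next lemma is deterministic. It says that light blocks have, on average, a small projection onto the range of $\Pi$.

\begin{lemma}\label{lem:spectral}
In a screening batch of stage $r$,
\[
 \frac1{|\cJ|}\sum_{j\in\cJ}Q_j\le4a\|\mathbf g\|^2,\qquad
 \frac1{|\cJ|}\sum_{j\in\cJ}\ \sum_{I\text{ a light block of }j}\|\Pi\ell_I\|^2\le\frac{rN}\omega .
\]
\end{lemma}
\begin{proof}
The first average is $\mathbf g^\top\Pi^\perp\Sigma\Pi^\perp\mathbf g$, which is at most $4a\|\mathbf g\|^2$ by the definition of $\Pi$. The second is $\tr(\Pi\Sigma)$.

The blocks of one segmentation are disjoint, so $\Sigma_{ii}\le1$ and $\tr\Sigma\le rN$. For $i\ne t$ we have $0\le\Sigma_{it}\le P_{it}$. Averaging \eqref{eq:light} over $j$ gives
\begin{equation}\label{eq:row}
 \sum_{t\ne i}\Sigma_{it}K_{it}\le a\Sigma_{ii}.
\end{equation}
Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ keeps the diagonal and the entries with $K_{it}=1$. The matrix $\Sigma'$ is symmetric and nonnegative, and by \eqref{eq:row} its row sums are at most $1+a$. Hence $\|\Sigma'\|\le2a$. The remaining entries satisfy $\Sigma_{it}\le P_{it}=K_{it}/\omega$, so \eqref{eq:row} also gives $\|\Sigma''\|_{\mathrm F}^2\le arN/\omega$.

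Let $v_l$ be orthonormal eigenvectors of $\Sigma$ that span the range of $\Pi$, with eigenvalues $\lambda_l>4a$. Then $v_l^\top\Sigma''v_l\ge\lambda_l-2a\ge\lambda_l/2$. Therefore
\[
 4a\tr(\Pi\Sigma)\le\sum_l\lambda_l^2\le4\|\Sigma''\|_{\mathrm F}^2\le4arN/\omega .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stat}
Condition on the covariates and the anchors of a screening batch.
\begin{enumerate}
\item[(a)] Outside a negligible event, $|\hat h_{ji}-h_{ji}|\le\gamma/32$ for all $j\in\cJ$ and all anchors $i$ in blocks of $j$.
\item[(b)] If $\|\Pi\ell_I\|^2\le\delta q\tau^2$, then $\langle\Pi\ell_I,\hat{\mathbf g}-\mathbf g\rangle$ has mean zero and variance at most $2\delta\tau^2$.
\item[(c)] If $Q_j\le\Theta/2$, then $\PR(\hat Q_j>\Theta)\le C\delta$. If $Q_j\ge2\Theta$, then $\PR(\hat Q_j\le\Theta)\le C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an anchor $i$ and a later member $t$ of its block, $q_t\ge\iota K_{it}\ge\Lambda w_{it}/\gamma^2$. By \eqref{eq:ghat}, the summands of $\hat h_{ji}$ are bounded by $\gamma^2/\Lambda$ and have total variance at most $2\gamma^2/\Lambda$. Bernstein's inequality and a union bound give (a). Part (b) follows from \eqref{eq:ghat} and $q_t\ge q$.

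Part (c) is trivial in the exhaustive variant. Otherwise, $H_j$ is positive semidefinite with $\|H_j\|\le N$ and $\tr H_j\le rN$, so $\|H_j\|_{\mathrm F}^2\le rN^2$. From $r\le2\bar m$ and $\Gamma\le n\gamma$ we get
\[
 rN\le\frac{2k\tau^2}{\Lambda^{13}}\le\frac\Theta4,\qquad
 \frac{rN^2}{q^2}\le\frac{2k^2\tau^4}{\Lambda^{13}}\le\delta^2\Theta^2 .
\]
In particular $N/q\le\delta\Theta$. The mean of $\hat Q_j$ is $Q_j-\sum_t(H_j)_{tt}g_t^2$, which lies in $[Q_j-\Theta/4,\,Q_j]$.

Let $H'$ be $H_j$ with its diagonal set to zero, and let $\xi=\hat{\mathbf g}-\mathbf g$. Then $\hat Q_j-\E\hat Q_j=2\xi^\top H'\mathbf g+\xi^\top H'\xi$, and the two terms are uncorrelated. Since $|g_t|\le1$, we have $\|H'\mathbf g\|^2\le2NQ_j+2\|H_j\|_{\mathrm F}^2$. Thus
\[
 \mathrm{Var}(\hat Q_j)\le\frac8q\|H'\mathbf g\|^2+\frac8{q^2}\|H_j\|_{\mathrm F}^2
 \le\frac{16NQ_j}q+\frac{24rN^2}{q^2}\le24\,\delta\Theta(Q_j+\Theta).
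\]
Both claims follow from Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
\emph{Part (i).} Bounding the maximum in $q_t$ by a sum gives $\E\sum_tq_t\le nq+\iota\rho\,\E\sum_{i<t}K_{it}$. Here $\gamma nq=\sqrt n$ and $\sum_{i<t}K_{it}\le\omega rN^2/2\le\omega\bar mN^2$. Substituting the parameters gives $\gamma\iota\rho\omega\bar mN^2=\sqrt n$. In the exhaustive variant, $\sum_{i<t}K_{it}\le JnN/2$ and $\gamma\iota\rho JnN/2=2\Lambda^5Jn/\Gamma\le J\sqrt n$.

\emph{Part (ii).} Since $g(x)\le f^*(x)-f(x,b(x))$, the hypothesis implies
\begin{equation}\label{eq:pos}
 \E\sum_tg_t^+\le k\tau/\Lambda^5 .
\end{equation}
It also implies $L(b)\le\gamma$. Assumption~\ref{asp:smooth} gives $|g|\le M_+|u|(2|b-p^*|+|u|)$, and hence
\begin{equation}\label{eq:energy}
 \E\|\mathbf g\|^2\le Cn\gamma(L(b)+\gamma)\le Cn\gamma^2 .
\end{equation}
Fix a screening batch and draw $j$ uniformly from $\cJ$, independently of the batch. We show that $j$ leaves $\cJ$ with probability at least $1/2$.

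First, $j$ is likely to pass. Lemma~\ref{lem:spectral} and \eqref{eq:energy} give $\E Q_j\le Can\gamma^2=C\Theta/\Lambda$. By Markov's inequality and Lemma~\ref{lem:stat}(c), $\PR(\hat Q_j>\Theta)\le C/\Lambda$. The constraints on the weights give $\sum_ih_{ji}^+\le\sum_tg_t^+$. By \eqref{eq:pos}, the expected number of anchors with $h_{ji}>\gamma/32$ is at most $32\rho k\tau/(\gamma\Lambda^5)=32/\Lambda$. Together with Lemma~\ref{lem:stat}(a), this shows that $j$ passes with probability at least $1-C/\Lambda$.

Next, we count the light blocks of $j$ that violate \eqref{eq:delete}. By Lemma~\ref{lem:spectral}, the expected number that violate the first condition is at most $rN/(\omega\delta q\tau^2)=r/\Lambda$. For a block that violates only the second, one of the three terms in
\[
 \langle\Pi\ell_I,\hat{\mathbf g}\rangle=\langle\ell_I,\mathbf g\rangle+\langle-\Pi^\perp\ell_I,\mathbf g\rangle+\langle\Pi\ell_I,\hat{\mathbf g}-\mathbf g\rangle
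\]
exceeds $\tau/12$. The expected number of such blocks is at most $12k/\Lambda^5$ for the first term, by \eqref{eq:pos}. It is at most $144\,\E Q_j/\tau^2\le C\delta k$ for the second, and at most $C\delta r$ for the third, by Lemma~\ref{lem:stat}(b). As $k\le r$, the expected total is at most $Cr/\Lambda$. So the total exceeds $r/2$ with probability at most $C/\Lambda$.

It follows that $j$ remains in $\cJ$ with probability at most $C/\Lambda\le1/2$. Each screening batch thus halves the expected size of $\cJ$, and a stage ends in an alarm with probability at most $J2^{-\Lambda}$. The union over the stages is negligible. In the exhaustive variant there are no light blocks and $\hat Q_j=0$, so \eqref{eq:energy} is not needed.

\emph{Part (iii).} Mark the $k$ bins in the statement. We show that a screening batch with $j\in\cJ$ deletes at most $C\delta k$ marked bins in expectation.

If the stream of covariates is extended indefinitely, its first $N$ points in a bin $B$ are i.i.d.\ with law $\mu(\cdot\mid B)$. We have $n\mu(B)\ge2N$ for a marked bin, and $N\gamma^2\ge\Lambda^{13}$ by \eqref{eq:adm}. By the inequalities of Chernoff and Hoeffding, outside a negligible event every surviving marked bin has a block with
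\begin{equation}\label{eq:block}
 |I|=N,\qquad\sum_{t\in I}(\gamma-g_t)^+\le\tau/16 .
\end{equation}
Condition on covariates for which this holds.

Consider a heavy marked block. More than $N/2$ of its sum constraints are tight, so $\sum_{i<t}w_{it}\ge N/4$. For $i\in I$ put
\[
 y_i=\sum_{t\in I,\,t>i}w_{it}\big(\gamma-(\gamma-g_t)^+\big).
\]
Then $y_i\le\min\{h_{ji},\gamma\}$, and $\sum_iy_i\ge\tau/4-\tau/16=3\tau/16$ by \eqref{eq:block}. Hence at least $N/16$ members of $I$ have $h_{ji}\ge\gamma/8$. If at least $\delta k$ marked blocks are heavy, the probability that none of these members is an anchor is at most $\exp(-\rho\delta kN/16)=e^{-\Lambda/16}$. By Lemma~\ref{lem:stat}(a), $j$ then passes only with negligible probability. So the expected number of heavy marked bins deleted is at most $\delta k$ in either case.

Consider now the light marked blocks. If $Q_j\ge2\Theta$, then $j$ passes with probability at most $C\delta$, by Lemma~\ref{lem:stat}(c). If $Q_j<2\Theta$, then at most $512\,\delta k$ light blocks have $|\langle\Pi^\perp\ell_I,\mathbf g\rangle|>\tau/16$. For each of the other light marked blocks, \eqref{eq:block} and $|U_I|\ge N/2$ give
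\[
 \langle\Pi\ell_I,\mathbf g\rangle\ge\frac\tau2-\frac\tau{16}-\frac\tau{16}=\frac{3\tau}8 .
\]
By Lemma~\ref{lem:stat}(b), such a block satisfies \eqref{eq:delete} with probability at most $128\,\delta$. This proves the bound $C\delta k$.

There are at most $\Lambda^2$ screening batches, so the audit deletes at most $Ck/\Lambda$ marked bins in expectation. With probability at least $3/4$ it deletes fewer than $k/2$. In that case the stage $r=k$ raises an alarm, unless an earlier stage has done so.
\end{proof}

\begin{lemma}\label{lem:update}
Let $b'$ be the rule at the end of a cycle that starts with $b$. Given $V$, the following hold outside a negligible event. First, $L(b')\le L(b)$. Second, suppose that for some shift there are $k$ disjoint profitable bins of catalog members with $n\mu(B)\ge2N$, and that $\Gamma=kN\gamma$ satisfies
\begin{equation}\label{eq:enough}
 \Gamma\min\{\Gamma/2,V\}\ge11\Lambda kn .
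\end{equation}
Then $L(b')\le L(b)-\Gamma/(4n)$.
\end{lemma}
\begin{proof}
Fix $u$ and a bin $B$, and write $\bar q=q^{(u)}$. The variables $\mathbf 1\{X_t\in B\}(\hat g_t-\gamma/2)$ are i.i.d., bounded by $2/\bar q$, and have second moment at most $5\mu(B)/\bar q$. The number $y=\gamma n\mu(B)/4+\Lambda/(\bar q\gamma)$ satisfies $y^2\ge\Lambda n\mu(B)/\bar q$ and $y\ge\Lambda/\bar q$. By Bernstein's inequality, a deviation of their sum by more than $y$ from its mean is negligible. There are at most $CJT^3$ pairs $(u,B)$. So, outside a negligible event, all of them satisfy
\[
 n\E[g;X\in B]-\frac34\gamma n\mu(B)-\frac{2\Lambda}{\bar q\gamma}\le\score(B)\le n\E[g;X\in B].
\]
The upper bound shows that $n(L(b)-L(b'))$ is at least the largest total score, which is nonnegative.

Under the second hypothesis we have $kN\le n$, so $N\gamma^2\ge\Gamma^2/(kn)$. Then \eqref{eq:enough} gives $\bar qN\gamma^2\ge11\Lambda$. A profitable bin has $\E[g;X\in B]\ge\frac{31}{32}\gamma\mu(B)$. Each of the $k$ bins therefore has score at least $(\frac7{16}-\frac2{11})N\gamma\ge N\gamma/4$.
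\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:trees}]
We may assume $T\ge\Lambda^8$, since otherwise $R(T)\le T\le\Lambda^4\sqrt T$. Let $\cP$ be the segmentation in the statement ($\cP=\cP_j$ in Theorem~\ref{thm:main}), let $m=|\cP|$, and let $\pi$ be constant on its segments. Define
\[
 G=\Lambda^{10}\sqrt m,\qquad G=\Lambda^4(\kappa+m/\kappa),\qquad G=\Lambda^{10}J\sqrt m
\]
for Theorems~\ref{thm:main}, \ref{thm:trees}(a) and~\ref{thm:trees}(b), respectively. It suffices to prove $R(T)\le C(TL(\pi)+\Lambda^4G\sqrt T)$ and take the infimum over $\pi$.

We let the last epoch run to its end, which can only increase the regret. An epoch has $\Lambda^8n$ customers, so every epoch that is started has $\Lambda^8n\le2T$. Put $\epsilon_n=C_1L(\pi)+G/\sqrt n$.

\emph{Progress in one cycle.} We claim that if $L:=L(b)>\epsilon_n$, then
\begin{equation}\label{eq:progress}
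 \PR\big(L(b')\le(1-\tfrac14\Lambda^{-2})L\big)\ge1/2 .
\end{equation}
Take $(u,N,k)$ from Lemma~\ref{lem:exist}. Then $k\le3m$, $kN\le n$ and $\Gamma\ge nL/\Lambda^2\ge G\sqrt n/\Lambda^2$. By Lemma~\ref{lem:update}, it is enough to show that \eqref{eq:enough} holds with probability at least $2/3$.

For Theorem~\ref{thm:main}, we have $\Gamma^2\ge\Lambda^{16}mn$. So the triple is admissible and $\bar m\ge\Lambda^3m$. Outside a negligible event, each of the $k$ profitable bins receives at least $N$ customers in the census. We must check that $\cA_j$ is not emptied. At most $Cm$ bins of $\cP_j$ contain a point with $|b-\pi|\le|u|$. The expected number of census customers in all the other bins is at most
\[
 n\|b-\pi\|_\mu^2/u^2\le CnL/\gamma\le C\Lambda^2kN .
\]
Hence the expected number of bins with at least $N$ customers is at most $C\Lambda^2m$, and $\cA_j$ is emptied with probability at most $C/\Lambda$. By Proposition~\ref{prop:audit}(iii), an alarm occurs with probability at least $2/3$. Then $V\ge\Gamma/\Lambda^5$, and admissibility implies \eqref{eq:enough}.

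For Theorem~\ref{thm:trees}(a), $V\ge\kappa\sqrt n$ gives $\Gamma V\ge\Lambda^2mn$. Also $\Gamma^2\ge4\Lambda^4mn$. So \eqref{eq:enough} always holds.

For Theorem~\ref{thm:trees}(b), some member of the catalog has $k'$ of the $k$ bins, where $k'$ is a power of two with $k/(2J)\le k'\le k$. Put $\Gamma'=k'N\gamma$. Then $\Gamma'^2/k'\ge\Gamma^2/(2Jk)\ge\Lambda^{13}n$, so $(u,N,k')$ is admissible. These bins pass the census outside a negligible event, and the exhaustive variant empties no set. So an alarm occurs with probability at least $2/3$. Then $\min\{\Gamma/2,V\}\ge\Gamma'/\Lambda^5$. Since $\Gamma/k=\Gamma'/k'$, \eqref{eq:enough} follows. This proves \eqref{eq:progress}.

\emph{Loss during an epoch.} By \eqref{eq:progress} and the first part of Lemma~\ref{lem:update}, every cycle of epoch $n$ satisfies
\[
 \E\big[(L(b')-\epsilon_n)^+\mid b\big]\le(1-\tfrac18\Lambda^{-2})(L(b)-\epsilon_n)^++T^{-10}.
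\]
After $\Lambda^3$ cycles, the expected loss is at most $\epsilon_n+e^{-\Lambda/8}+\Lambda^3T^{-10}$. Each later cycle raises it by at most $T^{-10}$. Therefore, at the start of every cycle of epoch $n$,
\[
 \E L(b)\le C_1L(\pi)+3G/\sqrt n .
\]
For $n=1$ this holds because $L(b)\le1$.

\emph{Total regret.} Assumption~\ref{asp:growth} gives $f^*(x)-f(x,b_u(x))\le2M_+(b(x)-p^*(x))^2+2M_+u^2$. So the expected regret of a batch is at most $C(nL(b)+\gamma\E\sum_tq_t)$. For screening batches we apply Proposition~\ref{prop:audit}(i). For the batches in Step~6 we have $\gamma\sum_tq_t\le V$. By Proposition~\ref{prop:audit}(ii) and $\Gamma\le n$,
\[
 \E[V\mid b]\le\kappa\sqrt n+nL(b)+1 .
\]
In all three cases, a cycle thus has expected regret at most $C\Lambda^5(nL(b)+G\sqrt n)$ given $b$. Epoch $n$ has regret at most $C\Lambda^8(nL(\pi)+G\sqrt n)$. Summing over the powers of two $n\le2T/\Lambda^8$ gives $C(TL(\pi)+\Lambda^4G\sqrt T)$.
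\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $l=\lfloor\log_2T/(s+4\beta)\rfloor$. The grid $\cP$ that cuts each coordinate in $S$ into $2^l$ intervals belongs to the dyadic catalog. It has $|\cP|\le T^{s/(s+4\beta)}$ and $A(\cP)\le M_+M^22^{-2\beta l}\le4M_+M^2T^{-2\beta/(s+4\beta)}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower Bound in Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\varepsilon^2=m/(100R_0)\le1/100$ and $z_t=2/3-p_t$. We let the policy observe the purchase indicator $Y_t$, which determines the revenue. Let $\PR_0$ be the law of the history under the null instance. Let $\bar\PR$ be its law under a tree instance in which $S,i_1,\dots,i_m$ are drawn independently and uniformly.

The regret on the null instance is $\frac12\E_0\sum_tz_t^2$. So the event $\mathcal E=\{\sum_tz_t^2\le20R_0\}$ has $\PR_0(\mathcal E)\ge0.9$. We will show that $\bar\PR(\mathcal E)\ge1/12$.

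Define
\[
 \zeta_t=\frac{z_t}2\cdot\frac{Y_t-D_0(p_t)}{D_0(p_t)(1-D_0(p_t))}.
\]
We have $D_0\in[1/6,2/3]$. Under $\PR_0$, given the past and $(X_t,p_t)$, the variable $\zeta_t$ therefore has mean zero and variance at most $2z_t^2\le1$. The likelihood ratio is
\[
 \frac{d\bar\PR}{d\PR_0}=\frac1{T^2}\sum_S\prod_{\alpha=1}^mW_{S\alpha},\qquad
 W_{S\alpha}=\frac1{T^5}\sum_{i\in\mathcal V_\alpha}\ \prod_{t:\alpha_S(X_t)=\alpha}\big(1+\varepsilon\chi_i(X_t)\zeta_t\big).
\]

\emph{The policy cannot concentrate on one address.} Let $\Psi=42R_0/m+\log(100m)$. Call $S$ \emph{balanced} for $y\in[0,1]^T$ if $\sum_{t:\alpha_S(X_t)=\alpha}y_t\le\Psi$ for every $\alpha$. Fix a deterministic $y$ with $\sum_ty_t\le21R_0$. For each $\alpha$,
\[
 \E_0\exp\Big(\sum_{t:\alpha_S(X_t)=\alpha}y_t\Big)\le\exp\big((e-1)\,21R_0/m\big)\le\frac{e^\Psi}{100m}.
\]
So $S$ is unbalanced with probability at most $1/100$, independently over the $T^2$ groups. At least half of the groups are unbalanced with probability at most $2^{T^2}100^{-T^2/2}=5^{-T^2}$.

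Take a union bound over the at most $(T+1)^T$ such vectors $y$ whose entries are multiples of $1/T$. The resulting probability is below $0.1$. On $\mathcal E$, rounding each $z_t^2$ up to a multiple of $1/T$ produces one of these vectors. Hence, with $\PR_0$-probability at least $0.8$, the event $\mathcal E$ holds and at least half of the groups are balanced for $(z_t^2)_t$.

\emph{Balanced groups have a likelihood ratio bounded below.} Fix $S$ and $\alpha$. Call period $t$ \emph{counted} if $\alpha_S(X_t)=\alpha$ and the sum of $z_{t'}^2$ over the periods $t'\le t$ with this address is at most $\Psi$. This is decided before $Y_t$ is observed. For $i\in\mathcal V_\alpha$, let $\tilde W_{i,t}$ be the product of $1+\varepsilon\chi_i(X_{t'})\zeta_{t'}$ over the counted periods $t'\le t$. The process
\[
 \tilde W_{i,t}^2\exp\Big(-2\varepsilon^2\sum_{t'\le t\text{ counted}}z_{t'}^2\Big)
\]
is a $\PR_0$-supermartingale. Therefore $\E_0\tilde W_{i,t}^2\le e^{2\varepsilon^2\Psi}\le e^{0.84}(100m)^{1/50}\le3m$.

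The average $\tilde W_t=T^{-5}\sum_i\tilde W_{i,t}$ is a martingale that starts at $1$. The signs $\chi_i(X_t)$ are independent of one another and of the past, and have mean zero. Bounding the conditional variance of $\zeta_t$ by $1$, we obtain
\[
 \E_0(\tilde W_t-\tilde W_{t-1})^2\le\varepsilon^2\,\E_0\Big(\frac1{T^5}\sum_i\tilde W_{i,t-1}\chi_i(X_t)\Big)^2\le\frac{3m\varepsilon^2}{T^5}.
\]
Thus $\E_0(\tilde W_T-1)^2\le0.03\,m/T^4$. Call $S$ \emph{exceptional} if $\tilde W_T<1-1/(2m)$ for some $\alpha$. By Chebyshev's inequality and $m\le T/2$, this has probability at most $0.12\,m^4/T^4\le1/40$. By Markov's inequality, more than a quarter of the groups are exceptional with probability at most $0.1$.

If $S$ is balanced, then $\tilde W_T=W_{S\alpha}$ for every $\alpha$. If it is also not exceptional, then $\prod_\alpha W_{S\alpha}\ge1/2$. So, with $\PR_0$-probability at least $0.7$, the event $\mathcal E$ holds and $d\bar\PR/d\PR_0\ge1/8$. This gives $\bar\PR(\mathcal E)\ge0.7/8\ge1/12$.

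\emph{Conclusion.} In every tree instance, $|p^*(x)-2/3|\ge\varepsilon/5$ for all $x$. Hence, on $\mathcal E$,
\[
 \sum_t(p_t-p^*(X_t))^2\ge\frac{T\varepsilon^2}{50}-\sum_tz_t^2\ge\frac{mT}{5000R_0}-20R_0\ge\frac{mT}{10^4R_0},
\]
where the last step uses $R_0\le\sqrt{mT}/500$. Since $M_-=1/4$, the regret averaged over the tree instances is at least $mT/(48\cdot10^4R_0)$. Some tree instance has at least this regret.
\end{proof}

\end{document}
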